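# An active set method without regularization for state-constrained elliptic optimal control problems with nonlocal radiation interface conditions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the optimal heating of a radiating crucible with pointwise bounds on the temperature in its cavity. Since the Lagrange multipliers are measures, such problems are usually regularized before an active set method is applied. We show that the regularization can be omitted if the active set is predicted by an obstacle problem on the cavity wall with a fixed, explicit kernel. The resulting method converges locally q-superlinearly in function space.

We assume a $C^3$ wall, regular material data, a connected solid, and temperature bounds that are sub- and supersolutions, for instance constants. At the solution, the melting constraint must be inactive, the control bounds must be inactive on a given neighborhood of the contact set, and a strong second-order condition must hold. Neither strict complementarity nor any regularity of the contact set is needed.

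The proof rests on the Newton differentiability of the obstacle problem in $H^{3/2}$ along compact sets of directions. We show that this property can fail for exponents $s>3/2$, in particular for the linearized melting constraint.

**Keywords** Nonlinear optimal control · Nonlocal radiation interface conditions · State constraints · Primal-dual active set method · Newton differentiability · Spectral synthesis

## 1 Introduction

Silicon carbide crystals are grown by sublimation inside a closed graphite crucible. The temperature in the cavity has to stay within a narrow window, and its gradient affects the quality of the crystal. At the temperatures involved, heat crosses the cavity mainly by radiation.

Let $\Omega_g$ denote the cavity, $\Omega_s$ the solid, $\Gamma_r$ the wall between them and $\Gamma_0$ the outer boundary. Following Meyer, Philip and Tröltzsch [17] and Meyer and Yousept [18, 19], we consider the problem

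$$
\text{minimize}\quad \frac12\int_{\Omega_g}|\nabla y-z_d|^2\,dx+\frac\beta2\int_{\Omega_s}u^2\,dx. \tag{P}
$$

The heat source $u$ and the temperature $y$ are coupled by

$$
\begin{cases}
-\operatorname{div}(\kappa_s\nabla y)=u&\text{in }\Omega_s,\\
-\operatorname{div}(\kappa_g\nabla y)=0&\text{in }\Omega_g,\\
\kappa_g(\partial_{n_r}y)_g-\kappa_s(\partial_{n_r}y)_s=\Phi(\sigma|y|^3y)&\text{on }\Gamma_r,\\
\kappa_s\partial_{n_0}y+\varepsilon\sigma|y|^3y=\varepsilon\sigma y_0^4&\text{on }\Gamma_0.
\end{cases}\tag{SL}
$$

Here $n_r$ points into the cavity, $n_0$ is the outer normal, and $\Phi$ is the nonlocal radiation operator. The constraints are

$$
u_a\le u\le u_b\ \text{ in }\Omega_s,\qquad y_a\le y\le y_b\ \text{ in }\Omega_g,\qquad y\le y_{\max}\ \text{ in }\Omega_s. \tag{1.1}
$$

The last one prevents melting. It is inactive in all computations of [18].

For control constraints, the primal-dual active set method converges superlinearly in function space, see Hintermüller, Ito and Kunisch [10]. For a state constraint, it would declare a point active if $\mu+c(y-y_b)>0$ there. This rule has no meaning for a measure $\mu$, and its discrete version is mesh dependent [3]. The method is therefore regarded as inapplicable to the unregularized problem, see [10, 15, 18].

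The usual remedy is the Moreau-Yosida regularization [11, 12], which Meyer and Yousept [18] analyzed for (P). They proved that the regularized solutions converge, and they observed that the number of iterations grows with the penalty parameter. The Lagrange-Newton method [2] needs no regularization, but each of its steps is again a state-constrained control problem.

We keep the linear step of the active set method and change the prediction of the active set. By the maximum principle, the constraints in the cavity act on the trace of $y$, which belongs to $H^{3/2}(\Gamma_r)$. We replace the number $1/c$ by an explicit integral operator $M$ on the wall, project $y+M\mu$ onto the admissible traces, and take the contact set of this projection as the active set. Our main result, Theorem 5.1, reads as follows.

*Let the data satisfy Assumption 1.1, and let $\bar u$ be a local solution of* (P). *Suppose that the melting constraint is inactive, that the control bounds are inactive on a given neighborhood of the contact set, and that a strong second-order condition holds. Then controls and multipliers converge locally q-superlinearly in $L^2(\Omega_s)\times H^{-3/2}(\Gamma_r)$.*

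The contact set may be an arbitrary closed set. The state constraints may also be imposed at finitely many nodes only. In that case the radius of convergence and the contraction factor are independent of the nodes, up to a consistency error. We know of no earlier superlinear convergence result for an active set method applied to an unregularized elliptic state constraint with $L^2$ control cost and an arbitrary contact set.

The closest work is that of Christof and Wachsmuth [6]. They prove Newton differentiability for unilateral obstacle problems and use it for control constraints in $H^1$, with one obstacle problem per iteration. A projection step before the linear solve also appears in the semismooth* Newton method of Gfrerer and Outrata [8].

The argument in [6] requires truncations and a comparison principle. It is not available here, because $w\mapsto|w|$ does not map $H^{3/2}$ into itself [20]. We use spectral synthesis and the compactness of the family of closed sets instead. Theorem 6.1 shows that the exponent $3/2$ cannot be increased, and that Newton differentiability can fail for constraints inside the heated solid.

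Our results have the following limits. Convergence is local, and the differential equations are solved exactly. The prediction is itself a convex obstacle problem, although it is posed on the wall only and its operator involves neither the radiation nor the iterate. Walls with corners, such as the square in the experiments of [18], are not covered. We report no computations.

Section 2 analyzes the map from the control to the wall temperature, and Sect. 3 contains the optimality conditions. The obstacle problem is studied in Sect. 4. The algorithm and its convergence are the subject of Sect. 5, and Sect. 6 presents the counterexample.

### 1.1 General assumptions and notation

**Assumption 1.1**

($\mathcal A_1$) $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, is a bounded Lipschitz domain with boundary $\Gamma_0$. The open set $\Omega_g$ satisfies $\overline\Omega_g\subset\Omega$, and $\Gamma_r=\partial\Omega_g$ is of class $C^3$. The solid $\Omega_s=\Omega\setminus\overline\Omega_g$ is connected. The cavity need not be convex.

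($\mathcal A_2$) $\kappa_s,\kappa_g\in C^2(\mathbb R^N)$ are positive. We write $\kappa$ for the function that equals $\kappa_s$ in $\Omega_s$ and $\kappa_g$ in $\Omega_g$.

($\mathcal A_3$) The emissivity is measurable with $0<\varepsilon_{\min}\le\varepsilon\le1$, and it is Lipschitz on $\Gamma_r$. Further, $\sigma,\beta>0$, $z_d\in L^2(\Omega_g)^N$, and $y_0\in L^\infty(\Gamma_0)$ satisfies $y_0\ge\theta>0$.

($\mathcal A_4$) $u_a,u_b\in L^\infty(\Omega_s)$ satisfy $0\le u_a<u_b$, and $y_{\max}\in C(\overline\Omega_s)$. The bounds $y_a,y_b\in H^2(\Omega_g)$ satisfy $y_a<y_b$ on $\overline\Omega_g$ and
$$\operatorname{div}(\kappa_g\nabla y_a)\ge0\ge\operatorname{div}(\kappa_g\nabla y_b)\quad\text{in }\Omega_g.$$

The norm and scalar product of $L^2(\Omega_s)$ are written $\|\cdot\|$ and $(\cdot,\cdot)$. The trace on $\Gamma_r$ is denoted by $\tau_r$. We set $X:=H^{3/2}(\Gamma_r)$. This space embeds continuously into $C^{0,1/2}(\Gamma_r)$, hence compactly into $C(\Gamma_r)$. For closed $E\subset\Gamma_r$, let

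$$
Z(E):=\{w\in X\mid w=0\text{ on }E\},\qquad X_E^*:=\{\eta\in X^*\mid\operatorname{supp}\eta\subset E\}.
$$

The letter $C$ denotes generic constants.

## 2 Optimal control problem

**Definition 2.1** For $x,z\in\Gamma_r$, let $\Xi(x,z)=1$ if the open segment between $x$ and $z$ lies in $\Omega_g$, and $\Xi(x,z)=0$ otherwise. With $c_2=1/2$ and $c_3=1/\pi$, set

$$
\omega_0(x,z)=c_N\frac{[n_r(x)\cdot(z-x)]\,[n_r(z)\cdot(x-z)]}{|x-z|^{N+1}},\qquad \omega=\Xi\,\omega_0,
$$

$$
(Kw)(x)=\int_{\Gamma_r}\omega(x,z)w(z)\,ds_z,\qquad \Phi=(I-K)(I-(1-\varepsilon)K)^{-1}\varepsilon .
$$

In terms of the direction $e=(z-x)/|z-x|$, one has $\omega(x,z)\,ds_z=c_N\,n_r(x)\cdot e\,de$. The operator $K$ is symmetric and positivity preserving with $K1=1$, cf. [14]. Consequently,

$$
\Phi=\varepsilon I-\Psi,\qquad \Psi=\sum_{i\ge0}\varepsilon K\big((1-\varepsilon)K\big)^i\varepsilon, \tag{2.1}
$$

where $\Psi$ is symmetric and positivity preserving with $\Psi1=\varepsilon$.

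**Lemma 2.1** *The operator $K$ is bounded from $L^\infty(\Gamma_r)$ to $C^{0,3/5}(\Gamma_r)$. In particular, $\Phi\tau_r$ is bounded from $W^{1,q}(\Omega)$ to $H^{1/2}(\Gamma_r)$ for $q>N$.*

*Proof* The second assertion follows from the first one and (2.1). Since $\Gamma_r$ satisfies uniform interior and exterior ball conditions, we have

$$
n_r(x)\cdot(c-x)\le C|c-x|^2,\qquad |n_r(x)\cdot(z-x)|\le C|z-x|^2 \tag{2.2}
$$

for $x,z\in\Gamma_r$ and $c\notin\Omega_g$. Let $x,x'\in\Gamma_r$ with $|x-x'|=\delta^3$, where $\delta$ is small. We estimate $\omega(x,\cdot)-\omega(x',\cdot)$ in $L^1(\Gamma_r)$.

By (2.2), $|\omega_0(x,z)|\le C|x-z|^{3-N}$. For $|x-z|\ge2\delta^3$, the Lipschitz continuity of $n_r$ also gives
$$|\omega_0(x,z)-\omega_0(x',z)|\le C\delta^3|x-z|^{2-N}.$$
Thus $\omega_0(x,\cdot)-\omega_0(x',\cdot)$ has $L^1$-norm $O(\delta^3)$. By symmetry, it remains to integrate $\omega(x,\cdot)$ over the points $z=x+\rho e$ that are visible from $x$ but not from $x'$.

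For such a point, there is $\lambda\in(0,1)$ with $c:=x'+\lambda(z-x')\notin\Omega_g$. Put $s=\lambda\rho$ and $b=(1-\lambda)\rho$. If $\rho>\delta$, then the direction from $x'$ to $z$ differs from $e$ by at most $2\delta^2$, and $|c-x'|\le2s$, $|c-z|\le2b$. There are three cases.

(a) Let $s\le\delta$. Then $n_r(x)\cdot e\le C\delta$. This follows from (2.2) at $x$ if $\rho\le\delta$, and from (2.2) at $x'$ otherwise. These directions contribute $O(\delta^2)$.

(b) Let $s>\delta$ and $b\le\delta^2$. Then (2.2) at $z$ gives $-n_r(z)\cdot e\le C\delta^2$. Hence $\omega(x,z)\le C\delta^2\rho^{2-N}$, and the contribution is again $O(\delta^2)$.

(c) Let $s>\delta$ and $b>\delta^2$. Consider the shadow
$$\mathcal O:=\{x+\alpha(c'-x)\mid c'\notin\Omega_g,\ \alpha\ge1\}.$$
It is a union of closed balls of a fixed radius. For small $t$ and $\rho_0\le\operatorname{diam}\Omega$, we claim that

$$
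\big|\{p\in B(x,2\rho_0)\setminus\mathcal O\mid\operatorname{dist}(p,\mathcal O)\le t\}\big|\le Ct\rho_0^{N-1}. \tag{2.3}
$$

Indeed, for each such $p$, one of the $2N$ signed coordinate directions $v$ satisfies $p+\alpha v\in\mathcal O$ for all $\alpha\in[C_0t,c_0]$, with fixed $C_0,c_0>0$. Two points that share this $v$ and lie on a line parallel to $v$ have distance less than $C_0t$ or greater than $c_0$. Fubini's theorem gives (2.3).

Now $|x+se-c|=\delta^3b/\rho$. By dilation about $x$, the points $x+s'e$ with $s\le s'<\rho$ have distance at most $\delta^3b/s\le\delta^2b$ from $\mathcal O$. They do not belong to $\mathcal O$, because $z$ is visible from $x$.

Let $\mathcal E$ be the set of directions with $\rho\in[\rho_0,2\rho_0)$ and $b\in[b_0,2b_0)$. Polar coordinates and (2.3) yield
$$|\mathcal E|\,b_0\rho_0^{N-1}\le C\delta^2b_0\rho_0^{N-1}.$$
There are $O(\log^2\delta)$ dyadic pairs $(\rho_0,b_0)$. Altogether, the $L^1$-norm is $O(\delta^2\log^2\delta)=O(|x-x'|^{3/5})$. □

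We use the following facts from [17, 19], see also [18, Sect. 2].

- There is $q\in(N,6)$ such that (SL) has a unique weak solution $\mathcal G(u)\in W^{1,q}(\Omega)$ for each $u\in L^2(\Omega_s)$.
- If $\bar u\ge0$, then $\bar y=\mathcal G(\bar u)\ge\theta$. Moreover, the linearization $A_q'(\bar y):W^{1,q}(\Omega)\to W^{1,q'}(\Omega)^*$ of the weak form $A_q$ of (SL) is an isomorphism plus a compact operator.
- If $A_q'(\bar y)$ is invertible, then $\mathcal G$ is twice continuously differentiable near $\bar u$, and $\mathcal G'(\bar u):L^2(\Omega_s)\to W^{1,q}(\Omega)$ is compact.

In [18], this invertibility is assumed as an "eigenvalue restriction". Druet et al. [7] showed for a related model that it holds automatically. We include a short proof for our setting.

**Theorem 2.1** *Let $\bar u\in L^2(\Omega_s)$ be nonnegative.*

(i) *The operator $A_q'(\bar y)$ is invertible.*

(ii) *The map $\mathcal S:=\tau_r\mathcal G$ is twice continuously differentiable from a neighborhood of $\bar u$ to $X$, and $S:=\mathcal S'(\bar u)$ is surjective.*

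(iii) *If $\eta\in X^*$ and $S^*\eta$ vanishes on a nonempty open subset of $\Omega_s$, then $\eta=0$.*

*Proof* If $p\in L^2_{\rm loc}$ solves $\operatorname{div}(\kappa_s\nabla p)=0$, then $\sqrt{\kappa_s}\,p$ solves a Schrödinger equation with locally bounded potential. Hence $p$ has the unique continuation property. Set $a=4\sigma\bar y^3>0$.

(i) Let $A_q'(\bar y)v=0$. Testing with Lipschitz approximations of $\operatorname{sign}v$ gives

$$
\int_{\Gamma_r}\Phi(av)\operatorname{sign}v\,ds+\int_{\Gamma_0}\varepsilon a|v|\,ds\le0 .
$$

By (2.1), the first integral is at least $\int_{\Gamma_r}(\varepsilon a|v|-\Psi(a|v|))\,ds=0$. So $v=0$ on $\Gamma_0$, and the extension of $v$ by zero solves $\operatorname{div}(\kappa_s\nabla v)=0$ across $\Gamma_0$. Unique continuation gives $v=0$ in $\Omega_s$, and then $v=0$ in $\Omega_g$. The Fredholm alternative proves (i).

(ii) Let $T(h,g,g_0)$ be the trace on $\Gamma_r$ of the solution $v\in H^1(\Omega)$ of

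$$
\int_\Omega\kappa\nabla v\cdot\nabla\varphi\,dx+\int_{\Gamma_0}v\varphi\,ds=(h,\varphi)-\int_{\Gamma_r}g\varphi\,ds+\int_{\Gamma_0}g_0\varphi\,ds\qquad\forall\varphi\in H^1(\Omega).
$$

For data in $L^2(\Omega_s)\times H^{1/2}(\Gamma_r)\times L^2(\Gamma_0)$, the solution is of class $H^2$ on both sides of $\Gamma_r$, with the corresponding estimate [16, Chap. 4]. Thus $T$ is bounded into $X$. For $u$ near $\bar u$, the state $y=\mathcal G(u)$ is positive, and

$$
\mathcal S(u)=T\big(u,\ \Phi(\sigma y^4),\ y+\varepsilon\sigma(y_0^4-y^4)\big). \tag{2.4}
$$

Since $W^{1,q}(\Omega)$ is an algebra, Lemma 2.1 gives the differentiability.

Given $w\in X$, let $v_g\in H^2(\Omega_g)$ solve $\operatorname{div}(\kappa_g\nabla v_g)=0$ with trace $w$. By the trace theorem, there is $v_s\in H^2(\Omega_s)$ that vanishes near $\Gamma_0$, has trace $w$, and satisfies
$$\kappa_s\partial_{n_r}v_s=\kappa_g\partial_{n_r}v_g-\Phi(aw)\in H^{1/2}(\Gamma_r).$$
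Then $h=-\operatorname{div}(\kappa_s\nabla v_s)$ satisfies $Sh=w$.

(iii) For $\varphi\in C_c^\infty(\Omega_s)$, we have $S\operatorname{div}(\kappa_s\nabla\varphi)=0$. Hence $p=S^*\eta$ solves $\operatorname{div}(\kappa_s\nabla p)=0$ in $\Omega_s$, and so $p=0$. By (ii), $S^*$ is injective. □

Next, we introduce the operator that is used for the prediction.

**Definition 2.2** Let $m=(\kappa_s+\kappa_g)^{-1}$. For $\eta\in X^*$, define $\phi_\eta\in L^2(\mathbb R^N)$ by

$$
\int_{\mathbb R^N}\phi_\eta\,(1-\Delta)g\,dx=\langle\eta,m\,\tau_rg\rangle\qquad\forall g\in H^2(\mathbb R^N).
$$

The operator $M:X^*\to X$ is given by
$$\langle\eta',M\eta\rangle=\frac2\beta\int_{\mathbb R^N}\phi_\eta\phi_{\eta'}\,dx.$$

Since $\tau_r$ maps $H^2(\mathbb R^N)$ onto $X$, the operator $M$ is symmetric and coercive. From now on, $X$ carries the scalar product $\langle M^{-1}v,w\rangle$, and $X^*$ carries the dual norm. For a measure $\eta$, one has

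$$
(M\eta)(x)=\frac2\beta\int_{\Gamma_r}m(x)\,\mathsf b(|x-z|)\,m(z)\,d\eta(z). \tag{2.5}
$$

Here $\mathsf b$ is the kernel of $(1-\Delta)^{-2}$. Thus $\mathsf b(r)=e^{-r}/(8\pi)$ for $N=3$, and $\mathsf b(r)=rK_1(r)/(4\pi)$ for $N=2$, with the modified Bessel function $K_1$.

**Lemma 2.2** *Let $S$ be as in Theorem 2.1.*

(i) *The operator $M-\beta^{-1}SS^*:X^*\to X$ is compact.*

(ii) *If $E\subset\Gamma_r$ is closed and $D\subset\mathbb R^N$ is an open set containing $E$, then $S^*$ is compact from $X_E^*$ to $L^2(\Omega_s\setminus D)$.*

*Proof* Let $\eta_j\rightharpoonup0$ in $X^*$ and $\phi_j=\phi_{\eta_j}$. We show that

$$
\|\phi_j\|^2-\tfrac12\|\phi_j\|^2_{L^2(\mathbb R^N)}\to0,\qquad \|S^*\eta_j-2\phi_j\|\to0. \tag{2.6}
$$

The kernel of $(1-\Delta)^{-1}$ is smooth off the diagonal and decays exponentially. Therefore $\phi_j\to0$ in $L^2$ on every set with positive distance from the supports of all $\eta_j$. Hence (2.6) implies (ii). It also gives $\langle\eta_j,(M-\beta^{-1}SS^*)\eta_j\rangle\to0$, which implies (i) by polarization.

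Let $d$ be the signed distance to $\Gamma_r$. Let $R(x)=x-2d(x)\nabla d(x)$ be the reflection in a thin tubular neighborhood of $\Gamma_r$. It is a $C^2$ involution, and $DR$ is orthogonal on $\Gamma_r$. Thus $|\det DR|=1+O(|d|)$, and

$$
|\Delta(g\circ R)-(\Delta g)\circ R|\le C\big(|d|\,|D^2g|+|\nabla g|\big)\circ R\quad\text{off }\Gamma_r. \tag{2.7}
$$

Fix a $C^2$ cutoff function $\zeta=\zeta\circ R$ that is supported in the tube and equals one near $\Gamma_r$.

For two families in $L^2(\mathbb R^N)$, write $F\approx F'$ if their difference is the sum of a relatively compact family and of $d$ times a bounded family supported in the tube. We have $\phi_j\rightharpoonup0$, and $d\phi_j\to0$ in $L^2$ of the tube. Therefore $F\approx F'$ implies $\int\phi_j(F-F')\,dx\to0$, uniformly over the family.

Let $g$ range over the unit ball of $H^2(\mathbb R^N)$. By (2.7),
$$\zeta|\det DR|\,((1-\Delta)g)\circ R\approx(1-\Delta)(\zeta\,g\circ R).$$
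Moreover, $\zeta\,g\circ R$ has the same trace as $g$. A change of variables gives

$$
\int\zeta(\phi_j\circ R)(1-\Delta)g\,dx=\int\phi_j(1-\Delta)g\,dx+o(1),
$$

uniformly in $g$. This means

$$
\zeta\,\phi_j\circ R-\phi_j\to0\quad\text{in }L^2(\mathbb R^N). \tag{2.8}
$$

Since $R$ interchanges the two sides of $\Gamma_r$, the first part of (2.6) follows.

Now let $h$ range over the unit ball of $L^2(\Omega_s)$, extended by zero. Put $v=\mathcal G'(\bar u)h$ and $g=\zeta\kappa v$. Then $g$ is bounded in $H^2$ on both sides of $\Gamma_r$, and $(1-\Delta)g\approx\zeta h$ off $\Gamma_r$.

Both traces of $g+g\circ R$ equal $(\kappa_s+\kappa_g)Sh$. Its one-sided normal derivatives are

$$
\pm\big(\Phi(4\sigma\bar y^3v)+v\,\partial_{n_r}(\kappa_g-\kappa_s)\big).
$$

They depend compactly on $h$ in $H^{1/2}(\Gamma_r)$, by Lemma 2.1 and the compactness of $\mathcal G'(\bar u)$. Subtract a piecewise $H^2$ lifting of these normal derivatives that has zero traces. This yields $\tilde g\in H^2(\mathbb R^N)$ with
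$$m\tau_r\tilde g=Sh,\qquad(1-\Delta)\tilde g\approx\zeta h+(\zeta h)\circ R.$$
Using (2.8), we obtain

$$
\langle\eta_j,Sh\rangle=\int\phi_j(1-\Delta)\tilde g\,dx=2(\phi_j,h)+o(1),
$$

uniformly in $h$. This is the second part of (2.6). □

## 3 Optimality conditions for (P)

By ($\mathcal A_4$) and the maximum principle, the constraints in the cavity hold if and only if $y_a\le\mathcal S(u)\le y_b$ on $\Gamma_r$.

**Assumption 3.1** The control $\bar u$ is a local solution of (P) in $L^2(\Omega_s)$, and its state satisfies $\bar y<y_{\max}$ on $\overline\Omega_s$. With $\bar w=\mathcal S(\bar u)$, define the contact set

$$
\bar{\mathcal A}=\{x\in\Gamma_r\mid\bar w(x)=y_a(x)\text{ or }\bar w(x)=y_b(x)\}.
$$

There are an open set $D\subset\mathbb R^N$ containing $\bar{\mathcal A}$ and a number $c>0$ such that $u_a+c\le\bar u\le u_b-c$ a.e. in $D\cap\Omega_s$.

We fix a compact neighborhood $\Gamma'\subset D$ of $\bar{\mathcal A}$ in $\Gamma_r$. Let $J_g(u)=\frac12\int_{\Omega_g}|\nabla\mathcal G(u)-z_d|^2dx$. For $u$ near $\bar u$ and $\mu\in X^*$, the adjoint state in the solid is

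$$
p(u,\mu):=\nabla J_g(u)+\mathcal S'(u)^*\mu\in L^2(\Omega_s).
$$

By Theorem 2.1, $p$ is continuously differentiable. The pointwise projection onto $[u_a,u_b]$ is denoted by $\mathcal P_{ad}$.

**Theorem 3.1** *Let Assumption 3.1 hold.*

(i) *We have $\|\eta\|_{X^*}\le C\|S^*\eta\|_{L^2(D\cap\Omega_s)}$ for all $\eta\in X^*_{\Gamma'}$.*

(ii) *There is a unique measure $\bar\mu=\mu^b-\mu^a$, with $\mu^a,\mu^b\ge0$ supported in $\{\bar w=y_a\}$ and $\{\bar w=y_b\}$, respectively, such that*
$$\bar u=\mathcal P_{ad}(-\bar p/\beta),\qquad\bar p:=p(\bar u,\bar\mu).$$

(iii) *The operator $\bar B:=\partial_up(\bar u,\bar\mu)$ is compact on $L^2(\Omega_s)$.*

*Proof* (i) Otherwise, there are $\eta_j\in X_{\Gamma'}^*$ of norm one with $\eta_j\rightharpoonup\eta$ and $S^*\eta_j\to0$ in $L^2(D\cap\Omega_s)$. Theorem 2.1(iii) gives $\eta=0$. Then $S^*\eta_j\to0$ in $L^2(\Omega_s)$ by Lemma 2.2(ii). On the other hand, Lemma 2.2(i) gives $\beta^{-1}\|S^*\eta_j\|^2\to1$, a contradiction.

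(ii) The case $\bar{\mathcal A}=\emptyset$ is classical. Otherwise, Theorem 2.1(iii) shows that $S$ maps $L^\infty(D\cap\Omega_s)$ onto a dense subspace of $X$. So there is a bounded $h$, supported in $D$, with $Sh>0$ on $\{\bar w=y_a\}$ and $Sh<0$ on $\{\bar w=y_b\}$.

For small $t>0$, the control $\bar u+th$ satisfies the control bounds, and $y_a<\bar w+tSh<y_b$ on $\Gamma_r$. This is the linearized Slater condition, and the multiplier rule [5] yields $\bar\mu$. Uniqueness follows from (i), since $\bar p=-\beta\bar u$ in $D\cap\Omega_s$.

(iii) We have
$$\mathcal G''(\bar u)[h,h']=-A_q'(\bar y)^{-1}A_q''(\bar y)[\mathcal G'(\bar u)h,\mathcal G'(\bar u)h'].$$
Together with (2.4), this shows that $(\bar Bh,h')$ is a bounded bilinear form on $W^{1,q}(\Omega)$, evaluated at $\mathcal G'(\bar u)h$ and $\mathcal G'(\bar u)h'$. The operator $\mathcal G'(\bar u)$ is compact. □

The Hessian of the Lagrangian at $(\bar u,\bar\mu)$ is $\beta I+\bar B$.

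**Assumption 3.2** We have $\beta\|h\|^2+(\bar Bh,h)>0$ for all $h\in L^2(\Omega_s)\setminus\{0\}$ such that

$$
h=0\ \text{ a.e. where }\bar p+\beta\bar u\ne0,\qquad Sh=0\ \text{ on }\operatorname{supp}\bar\mu .
$$

This is the second-order condition of [18, 19] with the sign restrictions at weakly active points removed, as is customary for semismooth Newton methods.

## 4 The obstacle problem on the wall

The following lemma states that every closed subset of $\Gamma_r$ admits spectral synthesis in $X$. It is a borderline case in the theory of Hedberg, Wolff and Netrusov [1, Chaps. 9, 10]. We give an elementary proof based on the classical argument of Beurling and Pollard, cf. [13].

**Lemma 4.1** *Let $E\subset\Gamma_r$ be closed. Then $\langle\eta,w\rangle=0$ for all $w\in Z(E)$ and $\eta\in X_E^*$. Consequently, the functions that vanish near $E$ are dense in $Z(E)$. Moreover, $X_E^*$ is the annihilator of $Z(E)$ and the closed span of the Dirac measures $\delta_x$, $x\in E$.*

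*Proof* The consequences follow from the Hahn-Banach theorem. Using charts and a partition of unity, we may assume that $w\in H^{3/2}(\mathbb R^n)$ has compact support, where $n=N-1$, and that $\eta\in H^{-3/2}(\mathbb R^n)$ is supported in $\{w=0\}$. Let $\mathcal N_r$ be the closed $r$-neighborhood of $\{w=0\}$. We claim that, for $0<r\le1/6$,

$$
\int_{\mathcal N_r}w^2\,dx\le Cr^3\log(1/r)\,[\nabla w]^2 . \tag{4.1}
$$

Here $[\cdot]$ is the Gagliardo seminorm of $H^{1/2}$, and $C$ depends only on a bound for the diameter of $\operatorname{supp}w$.

Let $n=1$. We may then allow $r\le1/2$. On a component $I=(a,b)$ of $\{w\ne0\}$, the function $g=w'$ has mean zero. Let $g_i$ be its mean over $J_i=(a+2^{-i-1}|I|,\,a+2^{-i}|I|)$, $i\ge0$. Then $|g_0|\le C[g]_I$, and

$$
|g_i-g_{i+1}|^2\le C\int_{J_i}\int_{J_{i+1}}\frac{|g(x)-g(x')|^2}{|x-x'|^2}\,dx'\,dx .
$$

These domains of integration are disjoint. The Cauchy-Schwarz inequality therefore gives $g_i^2\le C(1+i)[g]_I^2$, and hence $\int_{J_i}g^2\le C|J_i|(1+i)[g]_I^2$. Since $w(a)=0$, summation over $i$ yields

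$$
\int_{I\cap(a,a+r)}w^2\le r^2\int_{I\cap(a,a+r)}g^2\le Cr^3\log(1/r)[g]_I^2 .
$$

The same holds at $b$. As $\sum_I[g]_I^2\le[g]^2$, we obtain (4.1).

Let $n=2$. Tile the plane by squares $Q$ of side $r$, and let $Q^*$ be the concentric squares of side $7r$. By the embedding $H^{3/2}\subset C^0$ and scaling, there are affine functions $\ell_Q$ with
$$e_Q:=\|w-\ell_Q\|_{L^\infty(Q^*)}\le Cr^{1/2}[\nabla w]_{Q^*}.$$
The points $x\in Q$ with $|w(x)|\le6e_Q$ thus contribute at most $Cr^3[\nabla w]^2$ in total.

Suppose that $x\in Q\cap\mathcal N_r$ and $w(x)>6e_Q$; the negative case is symmetric. Comparison with a zero of $w$ at distance at most $r$ shows that $|\partial_i\ell_Q|\ge(w(x)-2e_Q)/(\sqrt2\,r)$ for some $i$. Moving from $x$ by $3r$ along this axis, in the direction in which $\ell_Q$ decreases, we reach a point $x'$ with
$$w(x')\le w(x)+2e_Q-2(w(x)-2e_Q)<0.$$
So $x$ lies within $3r$ of a zero of $w$ on a coordinate line through $x$. We apply the one-dimensional estimate on these lines and integrate over them. By Plancherel's theorem, the integrals of the squared one-dimensional seminorms are bounded by $C[\nabla w]^2$. This proves (4.1).

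Finally, let $\eta_r$ be the standard mollification of $\eta$ at scale $r$. It is supported in $\mathcal N_r$, and Plancherel's theorem gives
$$\int_0^{1/6}r^2\|\eta_r\|_{L^2}^2\,dr\le C\|\eta\|_{H^{-3/2}}^2.$$
Since $1/(r\log(1/r))$ is not integrable at zero, $r^3\log(1/r)\|\eta_r\|^2_{L^2}$ tends to zero along some sequence $r\to0$. Along this sequence, (4.1) yields $\langle\eta,w\rangle=\lim\int\eta_rw\,dx=0$. □

**Definition 4.1** Let $\Sigma\subset\Gamma_r$ be closed and nonempty, with mesh size
$$\varrho(\Sigma)=\max_{x\in\Gamma_r}\operatorname{dist}(x,\Sigma).$$
We denote by $P_\Sigma$ the metric projection in $X$ onto $\{w\in X\mid y_a\le w\le y_b\text{ on }\Sigma\}$. For $\xi\in X$, let $\hat w=P_\Sigma\xi$ and $\hat\mu=M^{-1}(\xi-\hat w)$, and set

$$
\mathcal A_a=\{x\in\Sigma\mid\hat w(x)=y_a(x)\},\qquad\mathcal A_b=\{x\in\Sigma\mid\hat w(x)=y_b(x)\},\qquad\mathcal A=\mathcal A_a\cup\mathcal A_b .
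$$

The orthogonal projector onto $Z(\mathcal A)$ is denoted by $Q$.

The variational inequality of the projection shows that $\hat\mu$ is the difference of two nonnegative measures, supported in $\mathcal A_b$ and $\mathcal A_a$, respectively. In particular, $QM\hat\mu=0$.

In the next theorem, $\bar\xi\in X$ is arbitrary, $\bar w=P_{\Gamma_r}\bar\xi$, and $\bar\mu=M^{-1}(\bar\xi-\bar w)=\mu^b-\mu^a$. We study the remainder

$$
\mathcal R_\Sigma(\xi):=\hat w-\bar w-Q(\xi-\bar\xi)=(I-Q)(\hat w-\bar w)+QM\bar\mu . \tag{4.2}
$$

The two terms on the right are orthogonal.

**Theorem 4.1**

(i) *We have $\|P_\Sigma\xi-\bar w\|_X\le\|\xi-\bar\xi\|_X+C\varrho(\Sigma)^{1/4}$, with $C$ independent of $\Sigma$ and $\xi$.*

(ii) *If $\xi_j\to\bar\xi$ and $\varrho(\Sigma_j)\to0$, then every point of $\operatorname{supp}\bar\mu$ is a limit of points $x_j$ from the corresponding contact sets $\mathcal A_j$.*

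(iii) *Let $t_j\downarrow0$. If $(\xi_j-\bar\xi)/t_j$ is relatively compact in $X$ and $\varrho(\Sigma_j)^{1/4}=o(t_j)$, then $\|\mathcal R_{\Sigma_j}(\xi_j)\|_X=o(t_j)$.*

For $\Sigma=\Gamma_r$, part (iii) says that the projection is Newton differentiable, with derivative $Q$, with respect to perturbations from any space that is compactly embedded in $X$.

*Proof* (i) Let $\tilde w=P_\Sigma\bar\xi$. Since $\bar w$ is admissible for $P_\Sigma$, the function $\tilde w$ is bounded in $X$ independently of $\Sigma$. By Hölder continuity, it violates the bounds on $\Gamma_r$ by at most $C\varrho^{1/2}$. Testing its variational inequality with $\bar w$ gives

$$
\|\tilde w-\bar w\|_X^2\le\langle\bar\mu,\tilde w-\bar w\rangle=\int(\tilde w-y_b)\,d\mu^b+\int(y_a-\tilde w)\,d\mu^a\le C\varrho^{1/2}.
$$

The assertion follows, because $P_\Sigma$ is nonexpansive.

(ii) By (i), $\hat\mu_j\to\bar\mu$ in $X^*$. If an open set misses infinitely many $\mathcal A_j$, then $\bar\mu$ vanishes on it.

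(iii) It suffices to prove the claim along a subsequence of any given subsequence. By (i), the quotients

$$
v_j=\frac{\hat w_j-\bar w}{t_j},\qquad\eta_j=\frac{\hat\mu_j-\bar\mu}{t_j}
$$

are bounded. We may assume that $v_j\rightharpoonup v$ and $\eta_j\rightharpoonup\eta$, and that $v_j+M\eta_j=(\xi_j-\bar\xi)/t_j$ converges strongly. Then $v_j\to v$ uniformly.

We may also assume that the two parts of $\mathcal A_j$ converge in the Hausdorff metric to closed sets $E_a$ and $E_b$. An empty limit means that the approximating sets are empty. Put $E=E_a\cup E_b$.

We first show that $v\in Z(E)$. Let $x\in E_b$ and choose $x_j\to x$ with $\hat w_j(x_j)=y_b(x_j)$. Then $\bar w(x)=y_b(x)$. From $\bar w(x_j)\le y_b(x_j)$ we get $v_j(x_j)\ge0$, so that $v(x)\ge0$. On the other hand, $\hat w_j(x)\le y_b(x)+C\varrho(\Sigma_j)^{1/2}$, which gives $v(x)\le0$. The set $E_a$ is treated in the same way.

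Next, $\operatorname{supp}\bar\mu\subset E$ by (ii), and $\operatorname{supp}\hat\mu_j\subset\mathcal A_j$. Hence $\eta\in X_E^*$, and Lemma 4.1 implies $\langle\eta,v\rangle=0$.

Firm nonexpansiveness of $P_{\Sigma_j}$, applied at $\xi_j$ and $\bar\xi$, gives $\liminf\langle\eta_j,v_j\rangle\ge0$. Here we use that $\|P_{\Sigma_j}\bar\xi-\bar w\|_X=o(t_j)$ by (i). Therefore

$$
\limsup\big(\|v_j\|_X^2+\|\eta_j\|_{X^*}^2\big)\le\lim\|v_j+M\eta_j\|_X^2=\|v+M\eta\|_X^2=\|v\|_X^2+\|\eta\|_{X^*}^2 .
$$

Thus $v_j\to v$ and $\eta_j\to\eta$ strongly. Since

$$
\mathcal R_{\Sigma_j}(\xi_j)/t_j=(I-Q_j)v_j-Q_jM\eta_j,
$$

it remains to show that $(I-Q_j)v\to0$ and $Q_jM\eta\to0$.

By Lemma 4.1, it suffices to consider functions $v$ that vanish near $E$ and measures $\eta=\delta_x$ with $x\in E$. In the first case, $v\in Z(\mathcal A_j)$ for large $j$. In the second case, choose $x_j\in\mathcal A_j$ with $x_j\to x$. Then $Q_jM\delta_{x_j}=0$ and $\|\delta_x-\delta_{x_j}\|_{X^*}\le C|x-x_j|^{1/2}$. □

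## 5 Convergence analysis

Throughout this section, Assumptions 3.1 and 3.2 are in force. The algorithm uses the set $D$, in which it does not enforce the control bounds. If these bounds are uniformly inactive everywhere, one may take $D=\mathbb R^N$.

**Algorithm 5.1**

(1) Choose a closed nonempty set $\Sigma\subset\Gamma_r$ and $(u_0,\mu_0)\in L^2(\Omega_s)\times X^*$. Set $k=0$.

(2) Compute $p_k=p(u_k,\mu_k)$ and set

$$
\hat u_k=\begin{cases}-p_k/\beta&\text{in }\Omega_s\cap D,\\ \mathcal P_{ad}(-p_k/\beta)&\text{in }\Omega_s\setminus D,\end{cases}\qquad\mathcal I^k=\{x\in\Omega_s\mid\hat u_k(x)=-p_k(x)/\beta\}.
$$

(3) Set
$$\xi_k=\mathcal S(u_k)+\mathcal S'(u_k)(\hat u_k-u_k)+M\mu_k.$$
Compute the contact sets $\mathcal A_a^k$ and $\mathcal A_b^k$ of $P_\Sigma\xi_k$, and let $\mathcal A^k$ be their union.

(4) Find $(u_{k+1},\mu_{k+1})\in L^2(\Omega_s)\times X^*_{\mathcal A^k}$ such that

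$$
\begin{aligned}
u_{k+1}&=\hat u_k&&\text{in }\Omega_s\setminus\mathcal I^k,\\
\beta u_{k+1}+p(u_k,\mu_{k+1})+\partial_up(u_k,\mu_k)(u_{k+1}-u_k)&=0&&\text{in }\mathcal I^k,\\
\mathcal S(u_k)+\mathcal S'(u_k)(u_{k+1}-u_k)&=y_a&&\text{on }\mathcal A_a^k,\\
\mathcal S(u_k)+\mathcal S'(u_k)(u_{k+1}-u_k)&=y_b&&\text{on }\mathcal A_b^k.
\end{aligned}
$$

(5) Increase $k$ by one and return to (2).

*Remark 5.1* Step (4) is linear. The function space method corresponds to $\Sigma=\Gamma_r$. If $\Sigma=\{x_1,\dots,x_L\}$ is finite, then step (3) minimizes $(w-\xi_k)^\top\mathbb M^{-1}(w-\xi_k)$ over a box in $\mathbb R^L$. By (2.5), the matrix is
$$\mathbb M_{il}=\frac2\beta\,m(x_i)\,\mathsf b(|x_i-x_l|)\,m(x_l),$$
and it is the same in all iterations.

We analyze one step from $(u,\mu)$ to $(u^+,\mu^+)$ and drop the index $k$. Let

$$
e=\|u-\bar u\|+\|\mu-\bar\mu\|_{X^*},
$$

and define $e^+$ accordingly. Write $\varrho=\varrho(\Sigma)$, $\tilde S=\mathcal S'(u)$ and $B=\partial_up(u,\mu)$.

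Put $\bar\xi=\bar w+M\bar\mu$. Theorem 3.1(ii) gives $\bar w=P_{\Gamma_r}\bar\xi$, so the notation agrees with Sect. 4. Since $\bar u=-\bar p/\beta$ in $D\cap\Omega_s$, we have

$$
\|\hat u-\bar u\|\le\beta^{-1}\|p(u,\mu)-\bar p\|\le Ce,\qquad\|\xi-\bar\xi\|_X\le Ce. \tag{5.1}
$$

**Lemma 5.1** *If $e$ and $\varrho$ are sufficiently small, then $\mathcal A\subset\Gamma'$, step (4) has a unique solution, and*

$$
e^+\le C\Big(\|\mathcal R_\Sigma(\xi)\|_X+\|\hat u-\bar u\|_{L^2(\Omega_s\setminus\mathcal I)}+\|\bar p+\beta\bar u\|_{L^2(\mathcal I)}\Big)+o(e). \tag{5.2}
$$

*The constant and the term $o(e)$ are independent of $\Sigma$.*

*Proof* By (5.1) and Theorem 4.1(i), $\hat w$ is uniformly close to $\bar w$, whence $\mathcal A\subset\Gamma'$. Since $\mathcal I\supset D\cap\Omega_s$ and $\tilde S\to S$ as $e\to0$, Theorem 3.1(i) gives

$$
\|\eta\|_{X^*}\le C\|\tilde S^*\eta\|_{L^2(\mathcal I)}\qquad\forall\eta\in X^*_{\mathcal A}. \tag{5.3}
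$$

We claim that there is $c>0$ such that, for small $e$ and $\varrho$,

$$
\beta\|h\|^2+(Bh,h)\ge c\|h\|^2\qquad\forall h\in L^2(\mathcal I)\text{ with }\tilde Sh\in Z(\mathcal A). \tag{5.4}
$$

Otherwise, there are data with $e_j,\varrho_j\to0$ and corresponding functions $h_j$ with
$$\|h_j\|=1,\qquad h_j\rightharpoonup h,\qquad\limsup\,[\beta+(B_jh_j,h_j)]\le0.$$

The set where $\bar p+\beta\bar u\ne0$ lies outside $D$, and $-\bar p/\beta\notin[u_a,u_b]$ there. Its intersection with $\mathcal I_j$ therefore has measure tending to zero, and $h$ vanishes on this set. Moreover, $\tilde S_jh_j\to Sh$ uniformly, so Theorem 4.1(ii) gives $Sh=0$ on $\operatorname{supp}\bar\mu$.

As $B_j\to\bar B$ in norm and $\bar B$ is compact, we get $\beta+(\bar Bh,h)\le0$. This excludes $h=0$. Since $\|h\|\le1$, it also contradicts Assumption 3.2. Hence (5.4) holds.

By continuous differentiability, the quantities

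$$
r_1=p(u,\mu)+B(\bar u-u)+\tilde S^*(\bar\mu-\mu)-\bar p,\qquad r_2=\mathcal S(u)+\tilde S(\bar u-u)-\bar w
$$

are $o(e)$. In terms of $h=u^+-\bar u$ and $\nu=\mu^+-\bar\mu$, step (4) is equivalent to

$$
\begin{aligned}
h&=\hat u-\bar u&&\text{in }\Omega_s\setminus\mathcal I,\\
(\beta I+B)h+\tilde S^*\nu&=-(\bar p+\beta\bar u)-r_1&&\text{in }\mathcal I,\\
\tilde Sh&=(I-Q)(\hat w-\bar w)-r_2&&\text{on }\mathcal A,\\
\nu+M^{-1}QM\bar\mu&\in X^*_{\mathcal A}.
\end{aligned}
$$

Here we used that $Q(\hat w-\bar w)$ vanishes on $\mathcal A$ and that $M^{-1}(I-Q)M\bar\mu\in X_{\mathcal A}^*$.

After subtracting the inhomogeneities in the first and last lines, this is a saddle point problem on $L^2(\mathcal I)\times X_{\mathcal A}^*$. By Lemma 4.1, the third line is equivalent to its tested form with all $\eta\in X^*_{\mathcal A}$. The conditions of Brezzi's theorem [4] are (5.3) and (5.4). They give unique solvability and a uniform bound in terms of the right-hand sides. In view of (4.2), this bound is (5.2). □

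**Lemma 5.2** *There are $r_0,C_0>0$ such that $e^+\le C_0(e+\varrho^{1/4})$ whenever $e,\varrho\le r_0$. Moreover, for every $\vartheta>0$, there are $r_\vartheta\in(0,r_0]$ and $C_\vartheta>0$ such that*

$$
e^+\le\vartheta e+C_\vartheta\varrho^{1/4}\qquad\text{if }e,\varrho\le r_\vartheta\text{ and }\operatorname{supp}\mu\subset\Gamma'. \tag{5.5}
$$

*Proof* Put $g=-p(u,\mu)/\beta$ and $\bar g=-\bar p/\beta$. Let $F$ be the set of points in $\Omega_s\setminus D$ at which

$$
0<|\bar g-u_a|\le|g-\bar g|\quad\text{or}\quad0<|\bar g-u_b|\le|g-\bar g|.
$$

Outside $\mathcal I$, we have $\hat u\ne\bar u$ only if a bound strictly separates $g$ from $\bar g$. In $\mathcal I$, we have $\bar p+\beta\bar u\neq0$ only at points outside $D$ where $g\in[u_a,u_b]$ and $\bar g\notin[u_a,u_b]$. Hence

$$
\|\hat u-\bar u\|_{L^2(\Omega_s\setminus\mathcal I)}+\|\bar p+\beta\bar u\|_{L^2(\mathcal I)}\le C\|g-\bar g\|_{L^2(F)}. \tag{5.6}
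$$

The first assertion follows from (5.1), (5.2), (5.6) and Theorem 4.1(i).

Suppose that (5.5) fails for some $\vartheta$. Then there are data with $e_j,\varrho_j\to0$ and $\operatorname{supp}\mu_j\subset\Gamma'$ such that
$$e_j^+>\vartheta e_j+j\varrho_j^{1/4}.$$
The first assertion forces $e_j>0$ and $\varrho_j^{1/4}=o(e_j)$. Set $\nu_j=(\mu_j-\bar\mu)/e_j$, which is bounded in $X_{\Gamma'}^*$.

Since $\bar B$ is compact, differentiation of $p$ shows that

$$
(g_j-\bar g)/e_j+\beta^{-1}S^*\nu_j
$$

is relatively compact in $L^2(\Omega_s)$. By Lemma 2.2(ii), $S^*\nu_j$ is relatively compact in $L^2(\Omega_s\setminus D)$. So we may assume that $(g_j-\bar g)/e_j$ converges in $L^2(\Omega_s\setminus D)$. As $|F_j|\to0$, the right-hand side of (5.6) is $o(e_j)$.

The pointwise projection is Lipschitz and directionally differentiable. By dominated convergence, $(\hat u_j-\bar u)/e_j$ also converges in $L^2(\Omega_s\setminus D)$. In $D\cap\Omega_s$, this quotient equals $(g_j-\bar g)/e_j$. Consequently,
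$$f_j:=(\hat u_j-\bar u)/e_j+\beta^{-1}S^*\nu_j$$
is relatively compact in $L^2(\Omega_s)$. The definition of $\xi_j$ now gives

$$
\frac{\xi_j-\bar\xi}{e_j}=S\,\frac{\hat u_j-\bar u}{e_j}+M\nu_j+o(1)=Sf_j+(M-\beta^{-1}SS^*)\nu_j+o(1).
$$

This is relatively compact in $X$ by Lemma 2.2(i). Theorem 4.1(iii) yields $\|\mathcal R_{\Sigma_j}(\xi_j)\|_X=o(e_j)$. Then (5.2) gives $e_j^+=o(e_j)$, a contradiction. □

We arrive at the main result. Let $e_k=\|u_k-\bar u\|+\|\mu_k-\bar\mu\|_{X^*}$.

**Theorem 5.1** *Let Assumptions 1.1, 3.1 and 3.2 hold, and let $\vartheta\in(0,1)$. There are $r,C>0$ with the following property. For every closed nonempty $\Sigma\subset\Gamma_r$ with $\varrho(\Sigma)\le r$ and every starting point with $e_0\le r$, Algorithm 5.1 is well defined, and*

$$
e_1\le C\big(e_0+\varrho(\Sigma)^{1/4}\big),\qquad e_{k+1}\le\vartheta e_k+C\varrho(\Sigma)^{1/4}\quad\forall k\ge1.
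$$

*For $\Sigma=\Gamma_r$, the iterates $(u_k,\mu_k)$ converge q-superlinearly to $(\bar u,\bar\mu)$ in $L^2(\Omega_s)\times H^{-3/2}(\Gamma_r)$.*

*Proof* Choose $r\le r_\vartheta$ such that
$$C_0(r+r^{1/4})\le r_\vartheta,\qquad C_\vartheta r^{1/4}\le(1-\vartheta)r_\vartheta.$$
Lemmas 5.1 and 5.2 give $e_1\le r_\vartheta$ and $\operatorname{supp}\mu_1\subset\Gamma'$. By induction, both properties persist, and (5.5) holds for all $k\ge1$.

If $\Sigma=\Gamma_r$, then $\varrho=0$ and $e_k\to0$. For every $\vartheta'>0$, the estimate (5.5) therefore applies with $\vartheta'$ once $k$ is large. □

*Remark 5.2* The theorem gives
$$e_k\le\vartheta^{k-1}e_1+\frac{C}{1-\vartheta}\,\varrho(\Sigma)^{1/4}.$$
Hence the number of iterations needed for a prescribed accuracy is bounded uniformly over all sufficiently fine sets of nodes. We do not claim that the exponent $1/4$ is optimal.

## 6 State constraints in the solid

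Inside the heated solid, the linearized states have the smoothness $H^2$ instead of $H^{3/2}$. We show that Newton differentiability can fail as soon as the exponent exceeds $3/2$. The construction is modeled on convex polygons with infinitely many vertices, cf. [21].

Let $\Lambda$ be a compact metric space with an open subset that is identified with a ball $\mathcal B\subset\mathbb R^n$. Let $Y$ be a Hilbert space, continuously embedded in $C(\Lambda)$, that *coincides locally with $H^s$* in the following sense:

- the restriction $Y\to H^s(\mathcal B)$ is bounded;
- every $w\in H^s(\mathbb R^n)$ with compact support in $\mathcal B$, extended by zero, belongs to $Y$ and satisfies $\|w\|_Y\le C\|w\|_{H^s}$.

One example is $H^s(\mathbb T^n)$ with $s>n/2$. Another, with $s=2$, is the space of linearized states $\mathcal G'(\bar u)h$ on $\Lambda=\overline\Omega_s$, with norm $\|h\|$ and with $\overline{\mathcal B}\subset\Omega_s$. In this second space, the projection below is the $L^2$-projection of the control onto the linearized melting constraint with $y_{\max}=\bar y+\psi$.

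**Theorem 6.1** *Let $Y$ coincide locally with $H^s$, where $s>3/2$. Then there is a nonnegative $\psi\in C(\Lambda)$, smooth in $\mathcal B$, such that the projection $P$ onto $\{w\in Y\mid w\le\psi\}$ has the following property. There are $t_j\downarrow0$ and $\xi_j\in Y$ such that $\xi_j/t_j$ converges in $Y$ and $P$ is Gâteaux differentiable at each $\xi_j$, but no subsequence of*

$$
r_j:=\frac{P\xi_j-P0-P'(\xi_j)\xi_j}{t_j}
$$

*converges weakly to zero.*

*Proof* We may assume that $\mathcal B=B(0,3)$. Put $\rho=|x|-3/2$ and $J_j=[2^{-2j-1},2^{-2j}]$ for $j\ge1$.

Choose $g\in C^\infty([-1,1])$ with $g(0)=g'(0)=0$ and $g''\ge0$, such that $g''$ vanishes exactly on $\{0\}\cup\bigcup_jJ_j$. On $J_j$, the function $g$ coincides with its tangent $\ell_j(\rho)=t_j(\rho-c_j)$. Here $t_j\downarrow0$ and $c_j\to0$, and $g>\ell_j$ off $J_j$.

Let $\chi$ be a smooth cutoff function with $0\le\chi\le1$ that is supported in $\{|\rho|<1\}$ and equals one for $|\rho|\le1/2$. Define

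$$
\psi=\chi\,g(\rho)+1-\chi,\qquad w_j=\chi\,\ell_j(\rho).
$$

Then $w_j\le\psi$, with equality exactly on the shell $A_j=\{\rho\in J_j\}$.

Let $n_j\in Y$ represent the functional $w\mapsto t_j^2\int_{A_j}w\,dx$, and set $\xi_j=w_j+n_j$. Then $P\xi_j=w_j$, $P0=0$, and $\xi_j/t_j\to\chi\rho$ in $Y$.

Every tangent direction at $w_j$ that is orthogonal to $n_j$ belongs to
$$Z_j=\{w\in Y\mid w=0\text{ on }A_j\}.$$
Conversely, every function that vanishes near $A_j$ is a feasible direction orthogonal to $n_j$. Such functions are dense in $Z_j$: localize with $\chi$, split the function into its parts inside and outside the shell, and dilate them away from the shell.

Thus the feasible directions orthogonal to $\xi_j-P\xi_j$ are dense in the tangent directions orthogonal to it. By Haraux's theorem [9], $P$ is directionally differentiable at $\xi_j$, and its derivative is the projection onto this cone, which is $Z_j$. As $Z_j$ is a closed subspace, this is a Gâteaux derivative.

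It follows that $r_j$ is bounded in $Y$ and equals $\rho-c_j$ on $A_j$. Let $\lambda_a(w)$ be the derivative at $\rho=a$ of the spherical mean of $w$. Since $s>3/2$, the functional $\lambda_a$ is bounded on $Y$ and depends continuously on $a$ in norm. For $a_j$ in the interior of $J_j$, we have $\lambda_{a_j}(r_j)=1$. Hence $\lambda_0(r_j)\to1$. □

Thus no generalized derivative that agrees with the Gâteaux derivative, wherever the latter exists, makes this projection Newton differentiable. Theorem 6.1 does not exclude superlinear convergence under additional assumptions on the contact set. It does show that the analysis of Sect. 4, which needs no such assumption, cannot be extended to an active melting constraint.
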